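# Minimax Regret for Pandora's Box and Its Contextual Linear Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner plays Pandora's Box with $n$ boxes for $T$ rounds. She knows the opening costs but not the reward distributions, and she sees only the rewards she pays for. Liu et al. (2025) obtained $\widetilde O(\sqrt{nT})$ regret for this problem. We give an efficient anytime algorithm with regret $O\big(\sum_i\min\{\pi_iT,\sqrt{\pi_iT}\}\big)$, where $\pi$ is the cost vector truncated to have total mass at most one. In particular, the regret is $O(\sqrt{nT})$, with no logarithmic factor. We prove that the bound is optimal up to a universal constant for every cost vector in $[0,\frac12]^n$, $n\ge2$.

In the contextual linear model with $d$-dimensional adaptive contexts, we improve their $\widetilde O(nd\sqrt T)$ bound to $\widetilde O(\min\{n^{3/4}\sqrt{dT},\,d\sqrt{nT}\})$. This rate is optimal up to logarithmic factors, and it refutes their conjecture that linear dependence on $n$ is necessary.

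## 1 Introduction

In the Pandora's Box problem of Weitzman (1979), each of $n$ boxes hides an independent random reward that can be inspected at a price. The searcher keeps the best reward she finds and pays for all her inspections. If the distributions are known, she should give each box a reservation value, search in decreasing order of these values, and stop once she holds a reward that beats all remaining ones.

If the distributions are unknown, they have to be learned from the boxes opened in earlier rounds. Agarwal et al. (2024) gave a $\sqrt T$-regret algorithm for this semi-bandit model. Liu et al. (2025) improved the bound to
$$O\Big(\sqrt{nT\log T\log(nT)}+n\log T\log(nT)\Big),$$
and Gatmiry et al. (2024) showed that some costs force regret $\Omega(\sqrt{nT})$. Later results cover more general problems (Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026) but do not sharpen this bound. These works leave a logarithmic gap, and they do not identify the optimal regret for the costs that the learner actually faces.

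Liu et al. also introduced a contextual model in which each reward is a linear function of a $d$-dimensional context plus noise of unknown law. They proved a bound of $\widetilde O(nd\sqrt T)$, conjectured that the factor $n$ is unavoidable, and asked for the right dependence on $n$ and $d$.

We address both settings. Appendix A discusses further related work.

- **Non-contextual regret.** We define an explicit quantity $\Phi_T(c)\le\min\{T,\sqrt{nT}\}$ and give an efficient algorithm with regret $O(\Phi_T(c))$ for all costs and all horizons (Theorem 3.1). For every $c\in[0,\frac12]^n$ with $n\ge2$, no algorithm can guarantee less than $\Phi_T(c)/160$ (Theorem 3.2). The gain over the previous bound is logarithmic for the worst costs and can be as large as $\sqrt n$ for others.
- **Contextual regret.** For arbitrary costs, unknown noise laws and adaptive contexts, we obtain $\widetilde O(\min\{n^{3/4}\sqrt{dT},d\sqrt{nT}\})$ regret (Theorem 4.1). This is tight up to logarithmic factors when $T\ge nd^2$ (Theorem 4.2). The result is statistical: in the $n^{3/4}$ regime, our algorithm may take exponential time.

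**Technical Overview for the Non-Contextual Bound.** Every threshold vector is the reservation vector of the true distributions for *some* costs. We measure the error of a threshold by comparing this implied cost with the real one. The regret then splits into one-box problems, and no distribution function has to be estimated.

**Technique 1: Measuring Time by Money Spent.** After $m$ openings, the relative error of the implied cost of box $i$ is about $1/\sqrt{mc_i}$. The optimal policy spends at most $c_i$ per round on box $i$, and at most $1$ in total in expectation. The least favorable allocation of this budget gives $\Phi_T(c)$.

**Technique 2: Optimism in Expectation.** We explore by discounting each box's cost. As in the MOSS bandit algorithm (Audibert and Bubeck, 2009), the discount is too small to ensure optimism with high probability. We bound the expected shortfall instead, which avoids the logarithms.

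**Techniques for the Contextual Linear Case.** A reservation value is now a mean plus a fixed offset determined by the noise law. Lowering all thresholds by $\epsilon$ loses at most $\epsilon$ per round, however many boxes are opened. This slack lets us learn the offsets from inexact residuals. To handle the means, we add an independent heavy-tailed perturbation to each threshold. It ties the loss from underestimating a box to the probability of opening that box. The means are forecast by aggregating occasionally corrected ridge predictors, an approach we credit to Jin (2026).

## 2 Preliminaries

Write $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$.

**Online Pandora's Box.** Box $i\in[n]$ has a known cost $c_i\in[0,1]$. Its rewards $v_{t,i}$ are independent draws from an unknown law $D_i$ on $[0,1]$. In round $t$, the learner adaptively opens a nonempty set $\mathcal B_t$, observes the rewards in it, and earns $\max_{i\in\mathcal B_t}v_{t,i}-\sum_{i\in\mathcal B_t}c_i$. Let $I_{t,i}=\mathbb 1\{i\in\mathcal B_t\}$.

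**Contextual Linear Pandora's Box.** We use the model of Liu et al. Each round starts with an adaptive adversary revealing contexts $x_{t,i}\in\mathbb R^d$. The adversary may depend on the instance and on the past. Rewards are
$$v_{t,i}=\mu_{t,i}+\eta_{t,i},\qquad \mu_{t,i}=\theta_i^\top x_{t,i}\in[\tfrac14,\tfrac34],\qquad\|\theta_i\|_2,\|x_{t,i}\|_2\le1.$$
The $\eta_{t,i}$ are independent draws from a mean-zero law $D_i$ on $[-\frac14,\frac14]$. Neither $\theta_i$ nor $D_i$ is known.

**Optimal Policy and Regret.** Let $\mathrm{OPT}_t$ be the best expected utility in round $t$ when the reward laws are known. Then $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}(\mathrm{OPT}_t-\text{utility in round }t)$.

Fix a round and put $g_i(z)=\mathbb E(v_i-z)_+$. This function is nonincreasing and $1$-Lipschitz, and it takes each positive value exactly once. The *reservation value* $\sigma_i$ solves $g_i(\sigma_i)=c_i$. If $c_i=0$, we set $\sigma_i=1$ and always use this threshold. Such a box contributes nothing to the error terms below, so one-box arguments assume $c_i>0$.

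The *threshold policy* $s\in\mathbb R^n$ opens boxes in decreasing order of $s_i$, breaking ties by index. After each opening, it stops if the best reward so far is at least the next threshold. Let $R(s)$ be its expected utility and $Q_i(s)$ the probability that it opens box $i$. The following lemma is the capped-value argument of Kleinberg et al. (2016), applied to arbitrary thresholds.

**Lemma 2.1.** Let $s\in\mathbb R^n$.

(a) A policy that opens the set $\mathcal B$ has expected utility at most
$$\mathbb E\max_{i\in\mathcal B}(v_i\wedge s_i)+\sum_i\mathbb P(i\in\mathcal B)\,(g_i(s_i)-c_i).$$

(b) The threshold policy $s$ attains this bound, and for this policy the maximum over $\mathcal B$ equals the maximum over $[n]$. It opens box $i$ whenever $\max_{j\ne i}(v_j\wedge s_j)<s_i$.

(c) $\sum_iQ_i(s)\,(g_i(s_i)\wedge c_i)\le1$.

Taking $s=\sigma$ gives $\mathrm{OPT}=R(\sigma)=\mathbb E\max_i(v_i\wedge\sigma_i)$. Therefore
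$$\mathrm{OPT}-R(s)=\mathbb E\Big[\max_i(v_i\wedge\sigma_i)-\max_i(v_i\wedge s_i)\Big]+\sum_iQ_i(s)\,(c_i-g_i(s_i)).\tag{1}$$
Applying (a) to the optimal policy and (b) to the policy $s$ also gives
$$\mathrm{OPT}-R(s)\le\sum_iQ_i(\sigma)\,(g_i(s_i)-c_i)_++\sum_iQ_i(s)\,(c_i-g_i(s_i))_+.\tag{2}$$

## 3 $O(\sqrt{nT})$ and Cost-Optimal Regret for Non-Contextual Pandora's Box

### 3.1 Algorithm and Main Result

If $\sum_ic_i\le1$, set $\tau=1$. Otherwise, let $\tau$ solve $\sum_i(c_i\wedge\tau)=1$. Define
$$\pi_i=c_i\wedge\tau,\qquad \Phi_T(c)=\sum_{i=1}^n\min\{\pi_iT,\sqrt{\pi_iT}\}.$$
Since $\sum_i\pi_i\le1$, Cauchy–Schwarz gives $\Phi_T(c)\le\min\{T,\sqrt{nT}\}$.

Let $X_{i,1},X_{i,2},\dots$ be i.i.d. from $D_i$, with the $j$-th opening of box $i$ revealing $X_{i,j}$. For $m\ge0$ and $u>0$, the *discount* is
$$\beta_i(m,u)=u^{1/4}(mc_i)^{-3/4},$$
which is infinite when $m=0$. If $\beta_i(m,u)\ge1$, set $s_i(m,u)=1$. Otherwise, let $s_i(m,u)$ be the solution $s$ of
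$$\frac1m\sum_{j\le m}(X_{i,j}-s)_+=(1-\beta_i(m,u))\,c_i.\tag{3}$$
This threshold is at most $1$, is nondecreasing in $u$, and can be computed by sorting the samples.

> **Algorithm 1 (Discounted costs).** In round $t=1,2,\dots$:
> 1. If $t<1/\tau$, open box $1$ and stop.
> 2. Otherwise, run the threshold policy $s_{t,i}=s_i(m_{t,i},\pi_it)$, where $m_{t,i}$ counts the earlier openings of box $i$.

**Theorem 3.1.** There is a universal constant $C$ such that, for all $n$, $T$, $c\in[0,1]^n$ and all reward distributions, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le C\,\Phi_T(c)\le C\sqrt{nT}.$$

**Theorem 3.2.** Let $n\ge2$, $T\ge1$ and $c\in[0,\frac12]^n$. For every algorithm, there are reward distributions under which $\mathrm{Reg}_T\ge\Phi_T(c)/160$.

For example, if all boxes have the same cost $c_0\le\frac12$, the minimax regret is
$$\Theta\big(\min\{T,\ \sqrt{nT},\ nc_0T,\ n\sqrt{c_0T}\}\big).$$
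If $c_i=2^{-i}$, it is $\Theta(\sqrt T)$ for every $n\ge2$.

### 3.2 Analysis

We prove Theorem 3.1 from the following one-box lemma. Its two parts control the two sums in (2). The lemma and Theorem 3.2 are proved in Appendix B.

**Lemma 3.3.** There is a universal constant $C_0$ such that, for each box $i$:

(a) For $u>0$, $\ \mathbb E\sup_{m\ge0}\big(g_i(s_i(m,u))-c_i\big)_+\le C_0\,c_i/\sqrt u$.

(b) For $u\ge1$, $\ \sum_{m\ge0}\mathbb E\big(c_i-(1+u^{-1/2})\,g_i(s_i(m,u))\big)_+\le86\sqrt u$.

Write $\Phi=\Phi_T(c)$.

**Initial rounds.** Step 1 is used only if $\sum_ic_i>1$. In that case $\sum_i\pi_i=1$ and $\sqrt{\pi_iT}\ge\pi_i\sqrt{T/\tau}$, so
$$\Phi\ge\min\{T,\sqrt{T/\tau}\}\ge\min\{T,1/\tau\}.\tag{4}$$
Each initial round has regret at most $2$, so these rounds cost at most $2\Phi$. If $\tau T<1$, there are no other rounds. From now on, assume $\tau T\ge1$ and let $t$ range over the remaining rounds.

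**Very cheap boxes.** Let $\mathcal S=\{i:\pi_iT\ge1\}$. If $i\notin\mathcal S$, then $\pi_i=c_i$ and $m_{t,i}c_i\le\pi_it<1$. The discount then exceeds $1$, so $s_{t,i}=1$ and $g_i(s_{t,i})=0$. Such a box adds at most $\pi_i$ to (2) per round, and together these boxes cost at most $\Phi$.

**A budget inequality.** If $0\le y_i\le c_i$ and $\sum_iy_i\le1$, then
$$\sum_{i\in\mathcal S}y_i\sqrt{T/\pi_i}\le2\Phi.\tag{5}$$
Indeed, a box with $c_i\le\tau$ contributes at most $\sqrt{\pi_iT}$. Boxes with $c_i>\tau$ exist only when $\sum_ic_i>1$. Together they contribute at most $\sqrt{T/\tau}$, which is at most $\Phi$ by (4).

**Thresholds that are too low.** By Lemma 2.1(c), inequality (5) applies to $y_i=Q_i(\sigma)c_i$. Lemma 3.3(a) then gives
$$\mathbb E\sum_t\sum_{i\in\mathcal S}Q_i(\sigma)(g_i(s_{t,i})-c_i)_+\le\sum_{i\in\mathcal S}\sum_{t\le T}\frac{C_0y_i}{\sqrt{\pi_it}}\le4C_0\Phi.$$

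**Thresholds that are too high.** For $i\in\mathcal S$, put $u_i=\pi_iT$. Since $s_{t,i}\le s_i(m_{t,i},u_i)$,
$$(c_i-g_i(s_{t,i}))_+\le\frac{g_i(s_{t,i})\wedge c_i}{\sqrt{u_i}}+\Big(c_i-(1+u_i^{-1/2})\,g_i(s_i(m_{t,i},u_i))\Big)_+.$$
Multiply by $Q_i(s_t)$ and sum. By Lemma 2.1(c) and (5), the first terms total at most $2\Phi/T$ per round.

In the second terms, replacing $Q_i(s_t)$ by $I_{t,i}$ preserves the expectation. Each value of $m_{t,i}$ occurs in at most one round with $I_{t,i}=1$. Lemma 3.3(b) therefore bounds their expected total by $86\sum_{i\in\mathcal S}\sqrt{u_i}\le86\Phi$.

Adding the contributions gives $\mathrm{Reg}_T\le(4C_0+91)\Phi$. ∎

## 4 $\widetilde O(\min\{n^{3/4}\sqrt{dT},d\sqrt{nT}\})$ Regret for Contextual Linear Pandora's Box

Let $h_i(z)=\mathbb E_{\eta\sim D_i}(\eta-z)_+$, and let $\rho_i$ solve $h_i(\rho_i)=c_i$. The reservation value of box $i$ in round $t$ is $\sigma_{t,i}=\mu_{t,i}+\rho_i$. We estimate the two summands separately, with parameters
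$$L=4\log(2nT),\qquad\kappa^2=\min\{\sqrt{nL},\,4dL\},\qquad M=\lfloor3dL/\kappa^2\rfloor,\qquad\Gamma=128\kappa^2dL,$$
$$\epsilon=\sqrt{n\Gamma L/T},\qquad B=\Gamma/\epsilon,\qquad\gamma=\sqrt{M/T}+1/(nT).$$

**Means.** Appendix C.1 constructs a forecast $\hat\mu_{t,i}\in[0,1]$ from $x_{t,i}$ and the earlier openings of box $i$. Let
$$V_{t,i}=I+\sum_{t'<t}I_{t',i}\,x_{t',i}x_{t',i}^\top,\qquad w_{t,i}=\|x_{t,i}\|_{V_{t,i}^{-1}}.$$

**Offsets.** Whenever box $i$ is opened, store the residual $v_{t,i}-\hat\mu_{t,i}$. Call these residuals $\hat\eta_{i,1},\hat\eta_{i,2},\dots$. Set $\hat\rho_i(m)=1$ if $mc_i\le B$. Otherwise, let $\hat\rho_i(m)$ be the solution $z$ of
$$\sum_{j\le m}(\hat\eta_{i,j}-z)_+=mc_i-B.$$

> **Algorithm 2 (Perturbed thresholds).** If $\epsilon>1$, open only box $1$ in every round. Otherwise, in round $t$:
> 1. Observe the contexts.
> 2. Draw independent $U_{t,i}$ uniformly from $(0,1)$, and set $Z_{t,i}=1\wedge(\gamma/U_{t,i})$.
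> 3. Set $s^0_{t,i}=\hat\mu_{t,i}+2\kappa w_{t,i}+\hat\rho_i(m_{t,i})-3\epsilon$.
> 4. Run the threshold policy $s_{t,i}=s^0_{t,i}+Z_{t,i}$, and update the opened boxes.

**Theorem 4.1.** For all costs, parameters, noise laws and adaptive adversaries, Algorithm 2 satisfies
$$\mathrm{Reg}_T=O\Big(\min\{n^{3/4}\sqrt{dT},\ d\sqrt{nT}\}\,\log^{3/2}(2nT)\Big).$$

**Theorem 4.2.** Let $n$ and $d$ exceed a universal constant, let $T\ge nd^2$, and let all costs equal $\frac25$. There is a noise law, which may be disclosed to the learner, such that for every algorithm some parameters and some adaptive adversary force
$$\mathrm{Reg}_T=\Omega\Big(\min\{n^{3/4}\sqrt{dT},\ d\sqrt{nT}\}\big/\sqrt{\log T}\Big).$$

**Analysis.** We prove Theorem 4.1 from two lemmas. The lemmas and Theorem 4.2 are proved in Appendix C.

Since $\kappa\le2\sqrt L\min\{n^{1/4},\sqrt d\}$ and $T\epsilon=\sqrt{128}\,\kappa L\sqrt{ndT}$, it suffices to show that the regret is $O(T\epsilon)$. This is immediate if $\epsilon>1$, so assume $\epsilon\le1$. Define
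$$e_{t,i}=\big(|\hat\mu_{t,i}-\mu_{t,i}|-2\kappa w_{t,i}\big)_+\le1,\qquad r_{t,i}=e_{t,i}+4\kappa w_{t,i}.$$

**Lemma 4.3.** For each box $i$, with probability at least $1-2\exp(-L)$,
$$\sum_tI_{t,i}\,e_{t,i}^2\le16ML\qquad\text{and}\qquad\sum_tI_{t,i}\,(r_{t,i}-\epsilon)_+\le B/4.$$

**Lemma 4.4.** For each box $i$, outside the failure event of Lemma 4.3 and a further event of probability at most $2T\exp(-L)$, every estimate $\hat\rho_i(m)$ used by the algorithm satisfies
$$\hat\rho_i(m)\ge\rho_i-2\epsilon\qquad\text{and}\qquad c_i-h_i(\hat\rho_i(m)-2\epsilon)\le1\wedge(2B/m).$$

Let $\mathscr E$ be the event that all these conclusions hold for all boxes. Then $\mathbb P(\mathscr E^c)\le(nT)^{-3}$. By (1), $\mathrm{Reg}_T=\mathbb E\sum_t\big[(\mathrm I)_t+(\mathrm{II})_t\big]$, where
$$(\mathrm I)_t=\max_i(v_{t,i}\wedge\sigma_{t,i})-\max_i(v_{t,i}\wedge s_{t,i}),\qquad(\mathrm{II})_t=\sum_iI_{t,i}\big(c_i-h_i(s_{t,i}-\mu_{t,i})\big).$$
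Residuals are at least $-1$, so $\hat\rho_i(m)\ge-2$ and $s_{t,i}\ge-5$. Thus $(\mathrm I)_t\le6$ and $(\mathrm{II})_t\le n$ always hold, and $\mathscr E^c$ contributes $O(1)$.

**Bounding (I).** On $\mathscr E$, we have $\sigma_{t,i}\le s^0_{t,i}+e_{t,i}+5\epsilon$. Put $Y_{t,i}=\max_{j\ne i}(v_{t,j}\wedge s_{t,j})$.

Consider the box $i$ that maximizes $v_{t,i}\wedge(s^0_{t,i}+e_{t,i})$. This maximum exceeds $v_{t,i}\wedge s_{t,i}$ by at most $e_{t,i}$. It exceeds $Y_{t,i}$ only if $Y_{t,i}<s^0_{t,i}+e_{t,i}$. Hence, on $\mathscr E$,
$$(\mathrm I)_t\le5\epsilon+\gamma+\sum_ie_{t,i}\,\mathbb 1\{e_{t,i}>\gamma,\ Y_{t,i}<s^0_{t,i}+e_{t,i}\}.\tag{6}$$

The perturbation $Z_{t,i}$ is independent of $(e_{t,i},s^0_{t,i},Y_{t,i})$. When the event in the $i$-th indicator holds, $Z_{t,i}\ge e_{t,i}$ has conditional probability $\gamma/e_{t,i}$. In that case, Lemma 2.1(b) shows that box $i$ is opened. The unconditional expectation of the $i$-th summand in (6) is therefore at most $\mathbb E[I_{t,i}e_{t,i}^2]/\gamma$.

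The total $\sum_{t,i}I_{t,i}e_{t,i}^2/\gamma$ is at most $16nML/\gamma$ on $\mathscr E$, and it never exceeds $(nT)^2$. It follows that
$$\mathbb E\sum_t(\mathrm I)_t\le5T\epsilon+T\gamma+16nML/\gamma+O(1).$$

**Bounding (II).** By the definition of $r_{t,i}$,
$$s_{t,i}-\mu_{t,i}\le\hat\rho_i(m_{t,i})-2\epsilon+(r_{t,i}-\epsilon)_++Z_{t,i}.$$
The function $h_i$ is nonincreasing and $1$-Lipschitz. On $\mathscr E$, the total contribution of box $i$ is thus at most
$$1+\sum_{m=1}^T\frac{2B}m+\frac B4+\sum_tZ_{t,i}\le2BL+\sum_tZ_{t,i}.$$
We have $\mathbb EZ_{t,i}\le\gamma(1+\log(nT))\le\gamma L$ and $nBL=T\epsilon$. Hence $\mathbb E\sum_t(\mathrm{II})_t\le2T\epsilon+nT\gamma L+O(1)$.

**Combining the bounds.** By the choice of $\gamma$,
$$\mathrm{Reg}_T=O\big(T\epsilon+nL\sqrt{MT}+L\big).$$
If $\kappa^2=4dL$, then $M=0$. Otherwise $\kappa^4=nL$, so $nM\le3d\kappa^2$. In both cases $nL\sqrt{MT}\le\kappa L\sqrt{3ndT}=O(T\epsilon)$. ∎

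## 5 Conclusion and Future Work

We determined the non-contextual minimax regret up to a constant for each cost vector in $[0,\frac12]^n$. We also determined the worst-case contextual rate up to logarithmic factors for $T\ge nd^2$. Two questions remain.

1. **Computation.** Algorithm 2 runs in polynomial time when $M=0$, but in general it maintains up to $(6T^2)^M$ predictors per box. Can the rate of Theorem 4.1 be attained efficiently for all $n$ and $d$?
2. **Costs and contexts together.** Theorem 4.2 uses one cost vector. What is the contextual analogue of $\Phi_T(c)$?

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
- N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML 1999.
- A. Agarwal, R. Ghuge, V. Nagarajan. Semi-bandit learning for monotone stochastic optimization. FOCS 2024.
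- A. Atsidakou, C. Caramanis, E. Gergatsouli, O. Papadigenopoulos, C. Tzamos. Contextual Pandora's box. AAAI 2024.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- A. Belloni, Y. Chen, Y. Wei. Online Pandora's box for contextual LLM cascading. arXiv:2606.07392, 2026.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
- R. Degenne, V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. ICML 2016.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML 2020.
- K. Gatmiry, T. Kesselheim, S. Singla, Y. Wang. Bandit algorithms for prophet inequality and Pandora's box. SODA 2024.
- T. Hu, R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
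- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- R. Kleinberg, B. Waggoner, E. G. Weyl. Descending price optimally coordinates search. EC 2016.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Liu, Z. Chen, K. Wang, H. Luo, L. J. Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. NeurIPS 2025; arXiv:2505.18828.
- D. Simchi-Levi, Z. Zheng, F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. NeurIPS 2022.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.
- K. Wang. Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265, 2026.
- M. Weitzman. Optimal search for the best alternative. Econometrica, 1979.
- Z. Zhuo, V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

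# Appendix

## A Related Work

**Learning to search.** Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) obtain $\widetilde O(\sqrt{nT})$-type bounds for broad classes of monotone problems. Their bounds keep logarithmic factors and scale with the range of the objective. For the prophet inequality, the other problem studied by Liu et al., Wang (2026) achieves $\widetilde O(\sqrt T)$ regret.

Atsidakou et al. (2024) and Belloni et al. (2026) model contextual reservation values directly. The former obtain a $T^{5/6}$ rate under semi-bandit feedback. The latter obtain a $\sqrt T$ rate under regularity conditions, using a decomposition for optimistic indices that is related to (1).

**Discussion of Jin (2026).** Jin showed that linear bandits with a shared parameter and $2\le K\le d$ adaptively chosen actions have minimax regret $\widetilde\Theta(K^{1/4}\sqrt{dT})$. The fourth-root price of adaptive contexts is due to that work. Our forecaster and our contextual lower bound are per-box counterparts of it, and we claim no novelty for their underlying ideas. The new part of Theorem 4.1 is that sequential search costs no more. This holds even though a round may contain $n$ paid openings and the optimal policy depends on $n$ unknown noise laws.

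**Other borrowed ideas.**

- Our time-dependent discount follows anytime MOSS (Degenne and Perchet, 2016).
- Bonuses of order $1/m$, like the one in $\hat\rho_i(m)$, appear in Simchi-Levi et al. (2022).
- The tail of $Z_{t,i}$ imitates inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).
- Experts indexed by a few corrections appear in Ben-David et al. (2009). We aggregate them by defensive forecasting (Vovk et al., 2005).
- The lower bounds build on the Bernoulli boxes of Gatmiry et al. (2024) and the change-of-measure argument of Auer et al. (2002).

## B Omitted Details from the Non-Contextual Setting

### B.1 Technical Lemmas

We use the following standard facts; see Lattimore and Szepesvári (2020).

- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever reaches $a$ with probability at most $1/a$.
- **Hoeffding's lemma.** If $\mathbb E\eta=0$ and $|\eta|\le\frac14$, then $\mathbb E\exp(\lambda\eta)\le\exp(\lambda^2/32)$.
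- **Change of measure.** Suppose two environments differ only in one box, whose laws are $D$ and $D'$. Let $N\le N_{\max}$ count its openings. The chain rule and Pinsker's inequality give
$$\mathbb E'N\le\mathbb EN+N_{\max}\sqrt{\tfrac12\,\mathbb EN\cdot\mathrm{KL}(D\|D')}.\tag{7}$$

**Lemma B.1.** Let $X$ take values in an interval of length at most $1$. Put $Y=(X-z)_+$ and $\nu=\mathbb EY$. Then $\mathbb P(X\ge z)\ge\nu\wedge1$, and
$$\mathbb E\exp(\lambda(\nu-Y))\le\exp(\lambda^2\nu/2)\quad(\lambda\ge0),\qquad\mathbb E\exp(\lambda(Y-\nu))\le\exp(\lambda^2\nu)\quad(0\le\lambda\le1).$$

*Proof.* If $z$ lies to the left of the interval, then $\mathbb P(X\ge z)=1$. Otherwise $Y\le\mathbb 1\{X\ge z\}$. This proves the first claim.

Subtracting from $Y$ its infimum gives $Y'\in[0,1]$ with $\mathbb EY'^2\le\mathbb EY'\le\nu$. Now apply $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, and $\exp(x)\le1+x+x^2$ for $x\in[0,1]$, with $x=\lambda Y'$. ∎

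*Proof of Lemma 2.1.* For every realization,
$$\max_{i\in\mathcal B}v_i\le\max_{i\in\mathcal B}(v_i\wedge s_i)+\sum_{i\in\mathcal B}(v_i-s_i)_+.$$
The event $\{i\in\mathcal B\}$ is independent of $v_i$, so taking expectations proves (a).

For the threshold policy, let $J$ be the last box opened. Every earlier box $j$ has $v_j<s_J\le s_j$. Hence the display is an equality, and
$$\max_{i\in\mathcal B}(v_i\wedge s_i)=s_J\wedge\max_{i\in\mathcal B}v_i.$$
By the ordering and the stopping rule, this value is at least the threshold of every unopened box. This proves (b).

Only $J$ can be opened with $v_i\ge s_i$, so $\sum_iQ_i(s)\,\mathbb P(v_i\ge s_i)\le1$. Part (c) now follows from Lemma B.1. ∎

### B.2 Proof of Lemma 3.3

We drop the index $i$.

**Part (a).** Values of $m$ with $\beta(m,u)\ge1$ contribute nothing, because $g(1)=0$. For $\ell\in\mathbb Z$, put
$$y=2^\ell,\qquad b=u^{1/4}y^{-3/4},\qquad\mathcal M_\ell=\{m:y\le mc<2y,\ \beta(m,u)<1\}.$$
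Suppose $\mathcal M_\ell$ is nonempty. Then $b<2$. Fix $x>0$ and choose $z$ with $g(z)=(1+x)c$.

If $g(s(m,u))>(1+x)c$ for some $m\in\mathcal M_\ell$, then $s(m,u)<z$. Equation (3) then gives
$$\sum_{j\le m}\big(g(z)-(X_j-z)_+\big)\ge mc\,(x+\beta(m,u))\ge y(x+b).$$
Also $m\,g(z)\le2y(1+x)$. Apply Lemma B.1 and Ville's inequality with $\lambda=\frac{x+b}{2(1+x)}$. The probability that such an $m$ exists is at most
$$\exp\Big(-\frac{y(x+b)^2}{4(1+x)}\Big)\le\exp\Big(-\frac{yb(x+b)}8\Big),$$
where we used $\frac{x+b}{1+x}\ge\frac b2$. Integrating over $x$ gives
$$\mathbb E\max_{m\in\mathcal M_\ell}\big(g(s(m,u))-c\big)_+\le\frac{8c}{yb}\exp\Big(-\frac{yb^2}8\Big)=\frac{8c}{\sqrt u}\,q_\ell\exp\Big(-\frac{q_\ell^2}8\Big),$$
with $q_\ell=(u/2^\ell)^{1/4}$. The $q_\ell$ form a geometric sequence, and $q\exp(-q^2/8)\le\min\{q,8/q\}$. So $\sum_{\ell\in\mathbb Z}q_\ell\exp(-q_\ell^2/8)$ is bounded by a universal constant.

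**Part (b).** Put $\delta=u^{-1/2}\le1$ and $A_m=1-g(s(m,u))/c\le1$. Then
$$\big(c-(1+\delta)g(s(m,u))\big)_+=c\big((1+\delta)A_m-\delta\big)_+\le2c\,(A_m-\delta/2)_+.$$
Fix $x\in(0,1)$ and choose $z$ with $g(z)=(1-x)c$. Suppose $\beta(m,u)\le x/2$. If $A_m>x$, then $s(m,u)>z$, and (3) gives
$$\sum_{j\le m}\big((X_j-z)_+-g(z)\big)\ge mcx/2.$$
By Lemma B.1 with $\lambda=x/4$, this has probability at most $\exp(-mcx^2/16)$.

The remaining values of $m$ satisfy $mc<u^{1/3}(2/x)^{4/3}$. Therefore
$$c\sum_{m\ge0}\mathbb P(A_m>x)\le1+u^{1/3}(2/x)^{4/3}+16/x^2.$$
The integral of the right side over $[\delta/2,1]$ is at most $1+10\sqrt u+32\sqrt u\le43\sqrt u$. Multiplying by $2$ proves the claim. ∎

### B.3 Proof of Theorem 3.2

**The prior.** Relabel the boxes so that box $n$ is cheapest, and give it the deterministic reward $c_n$. Give every zero-cost box the reward $0$. For each other box $i$, put
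$$\delta_i=\tfrac12\min\{1,(\pi_iT)^{-1/2}\},\qquad q_i=\frac{\pi_i}{6c_i}\le\frac16.$$
Independently across boxes, declare box $i$ *good* with probability $q_i$ and *bad* otherwise. Its reward is Bernoulli, with mean $(1+\delta_i)c_i\le\frac34$ if it is good and $(1-\delta_i)c_i$ if it is bad.

**Regret in one round.** Set $s_i=\delta_i/(1+\delta_i)$ for good boxes and $s_i=0$ for all others. Then $g_i(s_i)-c_i$ equals $-\delta_ic_i$ for bad boxes and $0$ for the rest.

Good boxes have $\sigma_i=s_i$, bad boxes have $\sigma_i<0$, and $v_n\wedge\sigma_n=0$. Hence $\mathrm{OPT}=\mathbb E\max_i(v_i\wedge s_i)$. By Lemma 2.1(a), the regret of any policy is at least
$$\mathbb E\Big[\max_i(v_i\wedge s_i)-\max_{i\in\mathcal B}(v_i\wedge s_i)\Big]+\sum_{i\text{ bad}}\delta_ic_i\,\mathbb P(i\in\mathcal B).$$
The bracket is nonnegative. It equals $s_i$ if $i$ is the only good box with reward $1$ and $i\notin\mathcal B$. Since $s_i\,\mathbb P(v_i=1)=\delta_ic_i$, its expectation is at least
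$$\sum_{i\text{ good}}\delta_ic_i\,\mathbb P(i\notin\mathcal B,\text{ and no other good box has reward }1).$$

**Averaging over the prior.** Let $N_i$ count the openings of box $i$. Write $\mathbb E_+$ and $\mathbb E_-$ for expectations given that box $i$ is good or bad. In each round, some other good box has reward $1$ with probability at most $\sum_j\frac32q_jc_j\le\frac14$. The average regret is thus at least $\sum_i\delta_ic_iF_i$, where
$$F_i=(1-q_i)\,\mathbb E_-N_i+q_i\big(\tfrac34T-\mathbb E_+N_i\big)_+.$$

We claim that $F_i\ge\pi_iT/(40c_i)$. If $\mathbb E_-N_i\ge\pi_iT/(32c_i)$, the first term suffices.

Otherwise, use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}$. This bounds the divergence from the bad law to the good law by $16c_i\delta_i^2$. Since $\delta_i^2\pi_iT\le\frac14$, inequality (7) gives $\mathbb E_+N_i\le\frac T{32}+\frac T4$. The second term of $F_i$ is then at least $\frac{15}{32}q_iT\ge\pi_iT/(40c_i)$.

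The average regret is therefore at least $\frac1{80}\sum_{i<n}\min\{\pi_iT,\sqrt{\pi_iT}\}$. The omitted term $i=n$ is the smallest of $n\ge2$ terms, so this is at least $\Phi_T(c)/160$. ∎

## C Omitted Details from the Contextual Linear Setting

In C.1 and C.2, we fix one box and index its data $(x_j,\mu_j,\eta_j,v_j,V_j,w_j,e_j,r_j)$ by its openings $j$. The $\eta_j$ are i.i.d., and each is independent of everything that precedes it, including $x_j$. Sums run over the at most $T$ openings.

### C.1 The Forecaster and Proof of Lemma 4.3

Since $\|x_j\|\ge\mu_j\ge\frac14$ and $I\preceq V_j\preceq TI$, we have $\frac1{4\sqrt T}\le w_j\le1$. The identity $\det V_{j+1}=(1+w_j^2)\det V_j$ gives the usual elliptical potential bound (Abbasi-Yadkori et al., 2011):
$$\sum_jw_j^2\le2\sum_j\log(1+w_j^2)\le2d\log(1+T)\le dL.\tag{8}$$

**Experts.** Let $\mathcal G=\{0,\frac1{4T},\frac2{4T},\dots,1\}$. An *expert* is a sequence $a\in(\mathcal G\cup\{\bot\})^T$ with at most $M$ entries in $\mathcal G$. We call these entries *corrections*. There are at most $(6T^2)^M\le\exp(ML)$ experts.

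Expert $a$ maintains a vector $\theta^a$, initially $0$. At step $j$, it does the following.

1. If $a_j\ne\bot$, it adds $(a_j-x_j^\top\theta^a)V_j^{-1}x_j/w_j^2$ to $\theta^a$. Afterwards, $x_j^\top\theta^a=a_j$.
2. It predicts $f_j^a$, the value $x_j^\top\theta^a$ clipped to $[0,1]$.
3. After seeing $v_j$, it adds $(v_j-x_j^\top\theta^a)V_{j+1}^{-1}x_j$ to $\theta^a$.

**Aggregation.** Let $\psi_j(y)=\operatorname{sign}(y)\,(|y|-\kappa w_j)_+$, and start with weights $W_1^a=1$. The forecast $\hat\mu_j$ is the smallest $y\in[0,1]$ satisfying
$$\sum_aW_j^a\,\psi_j(f_j^a-y)=0.\tag{9}$$
Such a $y$ exists because the left side is continuous, nonnegative at $0$, and nonpositive at $1$. After seeing $v_j$, set
$$W_{j+1}^a=W_j^a\Big(1+\tfrac12\psi_j(f_j^a-\hat\mu_j)(v_j-\hat\mu_j)\Big).$$
The weights stay positive, and by (9) their sum never changes.

In round $t$, we compute $\hat\mu_{t,i}$ as if $x_{t,i}$ were the next $x_j$. If the box is not opened, this tentative step is discarded.

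**Some expert is always accurate.** Consider an ideal predictor that follows steps 1–3 with no limit on corrections. It makes a correction exactly when its current value of $x_j^\top\theta^a$ differs from $\mu_j$ by more than $\kappa w_j$. It then uses the grid point nearest to $\mu_j$, which is within $\frac1{8T}\le w_j/2$. Since $\kappa\ge1$, its predictions $f_j$ satisfy $|f_j-\mu_j|\le\kappa w_j$.

Let $\xi$ be its vector minus $\theta$. We track the potential $\|\xi\|_V^2$, which starts at no more than $1$.

A correction that changes the error $x_j^\top\xi$ from $p$ to $p'$ changes the potential by
$$\frac{p'^2-p^2}{w_j^2}\le-\frac34\kappa^2.$$

Now let $p=x_j^\top\xi$ just before step 3, and put $b=x_j^\top V_{j+1}^{-1}x_j\le w_j^2\le1$. Step 3 replaces $\xi$ by $\xi+(\eta_j-p)V_{j+1}^{-1}x_j$ and $V_j$ by $V_{j+1}$. The potential changes by
$$p^2+2p(\eta_j-p)+b(\eta_j-p)^2=(1-b)(2p\eta_j-p^2)+b\eta_j^2.$$
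By Hoeffding's lemma, the exponential of $(1-b)(2p\eta_j-p^2)$ has conditional mean at most $1$. By Ville's inequality, these terms sum to at most $L$, except with probability $\exp(-L)$. By (8), the terms $b\eta_j^2$ sum to at most $dL/16$.

The potential is nonnegative. So the number of corrections is at most
$$\frac{4}{3\kappa^2}\Big(1+L+\frac{dL}{16}\Big)\le\frac{3dL}{\kappa^2},$$
and hence at most $M$. On this event, the ideal predictor coincides with an expert.

**The forecast tracks that expert.** Put $\chi_j=\psi_j(f_j-\hat\mu_j)$, which is determined before $\eta_j$. From $|f_j-\mu_j|\le\kappa w_j$ we get
$$\chi_j(\mu_j-\hat\mu_j)\ge\chi_j^2\qquad\text{and}\qquad e_j\le|\chi_j|.$$
If $M=0$, there is only one expert, so (9) forces $\chi_j=0$ and $e_j=0$.

Suppose $M\ge1$. No weight exceeds $\exp(ML)$, and $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. Hence
$$ML\ge\sum_j\Big(\tfrac12\chi_j(v_j-\hat\mu_j)-\tfrac14\chi_j^2\Big)\ge\sum_j\Big(\tfrac14\chi_j^2+\tfrac12\chi_j\eta_j\Big).$$
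Hoeffding's lemma and Ville's inequality give $-\frac12\sum_j\chi_j\eta_j\le\frac18\sum_j\chi_j^2+L$, except with probability $\exp(-L)$. Thus
$$\sum_je_j^2\le\sum_j\chi_j^2\le8(M+1)L\le16ML.$$

Finally, $\kappa^4\ge L$ implies $ML\le3\kappa^2dL$. Together with (8), this gives
$$\sum_jr_j^2\le32ML+32\kappa^2dL\le\Gamma.$$
The second claim of the lemma follows from $(r-\epsilon)_+\le r^2/(4\epsilon)$. ∎

### C.2 Proof of Lemma 4.4

Let $S_m(z)=\sum_{j\le m}(\eta_j-z)_+$, and define $\hat S_m(z)$ in the same way from the residuals. Since $|\hat\eta_j-\eta_j|\le r_j$, Lemma 4.3 gives, for all $z$,
$$\hat S_m(z+\epsilon)-B/4\le S_m(z)\le\hat S_m(z-\epsilon)+B/4.\tag{10}$$
By Lemma B.1, whenever $h(z)\le1$,
$$h(z-\epsilon)\ge h(z)+\epsilon\,\mathbb P(\eta\ge z)\ge(1+\epsilon)h(z).\tag{11}$$

For each $m$ with $mc>2B$, define the deterministic point $z_m$ by $(1+\epsilon)h(z_m)=c-2B/m$. Apply Lemma B.1 with $\lambda=\epsilon$ and take a union bound over $m\le T$. Except with probability $2T\exp(-L)$,
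$$S_m(\rho-\epsilon)\ge(1-\tfrac\epsilon2)\,m\,h(\rho-\epsilon)-\frac L\epsilon,\qquad S_m(z_m)\le(1+\epsilon)\,m\,h(z_m)+\frac L\epsilon.\tag{12}$$
Note that $L/\epsilon\le B/2$.

**First claim.** If $mc\le B$, then $\hat\rho(m)=1\ge\rho$. Otherwise, combine (10)–(12) with $(1-\frac\epsilon2)(1+\epsilon)\ge1$ to get
$$\hat S_m(\rho-2\epsilon)\ge mc-\tfrac34B>mc-B.$$
Since $\hat S_m$ is nonincreasing, $\hat\rho(m)\ge\rho-2\epsilon$.

**Second claim.** The left side is always at most $c\le1$, so only the case $mc>2B$ needs proof. In that case, (10) and (12) give
$$\hat S_m(z_m+\epsilon)\le mc-\tfrac54B<mc-B.$$
Thus $\hat\rho(m)\le z_m+\epsilon$. By (11),
$$h(\hat\rho(m)-2\epsilon)\ge h(z_m-\epsilon)\ge c-2B/m.\qquad∎$$

### C.3 Proof of Theorem 4.2

We first analyze a Gaussian experiment and then enforce the boundedness assumptions. Since we average over a prior, we may take the learner to be deterministic. We extend it arbitrarily to inputs outside the model.

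We use standard Gaussian concentration. If $\zeta\sim N(0,\Sigma)$ with $\Sigma\preceq a^2I$, then $\operatorname{Var}\|\zeta\|\le a^2$. Moreover, each one-sided deviation of $\|\zeta\|$ from its mean by more than $ax$ has probability at most $\exp(-x^2/2)$.

**Parameters.** Let $k=\lfloor\min\{\sqrt n,d-1\}\rfloor$ and $K=k^2$. Form $\lfloor n/K\rfloor$ disjoint *groups* of $K$ boxes. Among coordinates $2,\dots,d$, form $\lfloor(d-1)/k\rfloor$ disjoint *blocks* of size $k$.

Each (group, block) pair gets one *phase*, made of $\lfloor K/4\rfloor$ *episodes*. The total number $P$ of episodes satisfies $\frac{nd}{64k}\le P\le\frac{nd}{4k}$. Put
$$H=\lfloor T/P\rfloor\ge4kd\ge K,\qquad\varsigma=\frac1{40\sqrt{\log T}},\qquad\Delta=\frac\varsigma2\sqrt{\frac KH}\ge\frac\varsigma{16}\sqrt{\frac{ndk}T}.$$
The noise is $N(0,\varsigma^2)$. The first coordinate of each $\theta_i$ is $\frac45$, and all other coordinates are independent $N(0,\Delta^2/k)$.

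An episode ends with the round in which its number of openings reaches $H$. All episodes therefore fit into $T$ rounds. The *default context* is $(\frac58,0,\dots,0)$, which has mean reward $\frac12$. It is used whenever no other context is specified.

**The adversary.** At the start of an episode, call a box of the current group *eligible* if, during this phase, it has not been chosen as special and has been opened at most $2H$ times.

An episode contains at most $H+K\le2H$ openings of boxes in the group. So at most $K/4$ boxes are ineligible for each of the two reasons. The eligible set $A$ thus has $|A|\ge K/2$.

For $i\in A$, let $\vartheta_i\in\mathbb R^k$ be the current block of $\theta_i$. Let $N(\hat\vartheta_i,\Sigma_i)$ be its Bayesian linear regression posterior, computed from that box's observations in this phase. Put $\xi_i=\vartheta_i-\hat\vartheta_i$, and draw an independent $\xi_i'\sim N(0,\Sigma_i)$.

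Choose the *special* box $J$ uniformly from $A$. Set
$$(\zeta_J,\zeta_J')=(\xi_J,\xi_J'),\qquad(\zeta_i,\zeta_i')=(\xi_i',\xi_i)\ \text{ for }i\ne J,\qquad u_i=\zeta_i/\|\zeta_i\|.$$
Throughout the episode, the context of box $i\in A$ has first coordinate $\frac58(1-u_i^\top\hat\vartheta_i)$, equals $u_i/2$ on the current block, and is zero elsewhere. Its mean is $\frac12+\frac12u_i^\top\xi_i$. In other words,
$$\mu_J=\tfrac12+\tfrac12\|\zeta_J\|,\qquad\mu_i=\tfrac12+\tfrac12u_i^\top\zeta_i'\quad(i\in A\setminus\{J\}).\tag{13}$$

**The contexts do not reveal $J$.** Condition on all earlier contexts, observations and special boxes. We claim that the (box, block) parameters that have never been special are independent Gaussians with their regression posteriors, and that they are independent of the other parameters.

This follows by induction over the revealed items. The choice of $J$ and the non-special directions use only past data and fresh randomness. The special direction depends only on past data and on the parameter that is leaving the family. Each reward is a linear Gaussian observation of at most one (box, block) parameter.

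Consequently, $\xi_i$ and $\xi_i'$ are conditionally i.i.d., independently over $i\in A$. Swapping them preserves their law, so $(\zeta_i,\zeta_i')_{i\in A}$ is independent of $J$.

**The special box is usually best.** Each observation adds a matrix of trace $1/(4\varsigma^2)$ to $\Sigma_i^{-1}$. For $i\in A$, this gives
$$\operatorname{tr}\Sigma_i^{-1}\le\frac{k^2}{\Delta^2}+\frac H{2\varsigma^2}=\frac{9k^2}{8\Delta^2}.$$
Hence $\operatorname{tr}\Sigma_i\ge k^2/\operatorname{tr}\Sigma_i^{-1}\ge\frac89\Delta^2$, while $\Sigma_i\preceq(\Delta^2/k)I$. For $k\ge4$, it follows that $\mathbb E\|\zeta_i\|\in[\frac34\Delta,\Delta]$.

By Gaussian concentration, with probability at least $1-4k^2\exp(-k/32)$,
$$\tfrac12\Delta\le\|\zeta_i\|\le\tfrac54\Delta\quad\text{and}\quad|u_i^\top\zeta_i'|\le\tfrac14\Delta\qquad\text{for all }i\in A.\tag{14}$$
This probability is at least $\frac12$ once $k$ exceeds a universal constant. Under (14), the mean of box $J$ exceeds every other mean by at least $\Delta/8$.

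**The learner does not find it in time.** Fix values of $(\zeta_i,\zeta_i')_{i\in A}$ that satisfy (14). Let $N_j$ count the openings of box $j$ among the first $H$ openings of the episode. Write $\mathbb E_j$ for the case $J=j$. Write $\mathbb E_0$ for a reference environment with the same contexts, in which every $i\in A$ has the second mean in (13).

These two environments differ only in the mean of box $j$, and by at most $\Delta$. The divergence per observation is at most $\Delta^2/(2\varsigma^2)$. Using (7), Jensen's inequality and $\sum_j\mathbb E_0N_j\le H$, we get
$$\frac1{|A|}\sum_{j\in A}\mathbb E_jN_j\le\frac H{|A|}+H\sqrt{\frac{H\Delta^2}{4\varsigma^2|A|}}\le\frac{2H}K+\frac H{\sqrt8}\le\frac H2.$$

Let $\Lambda$ count the openings, among the first $H$ of each episode, of boxes whose mean is at least $\Delta/8$ below the best mean of that round. We have shown that $\mathbb E\Lambda\ge PH/4$. Also $\Lambda\le PH$ always.

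**Enforcing the model assumptions.** We make three changes.

1. Condition the noise on $[-\frac14,\frac14]$. It remains mean-zero.
2. Condition the last $d-1$ coordinates of each $\theta_i$ to have norm at most $\frac1{10}$.
3. Keep the adversary's formulas, but switch permanently to default contexts if an episode would start with $\|\xi_i\|>\frac1{10}$ for some $i\in A$.

Now $\|\theta_i\|\le1$ and all means lie in $[0.45,0.55]$. Whenever a non-default context is used, $\|\hat\vartheta_i\|\le\frac15$, so its squared norm is at most $\frac9{16}+\frac14<1$. The instance therefore belongs to the model.

The two experiments can be coupled to agree unless, in the Gaussian one, some noise variable, random part of a $\theta_i$, or eligible $\xi_i$ has norm above $\frac1{10}$. There are at most $3nT$ such vectors. Each is conditionally a centered Gaussian with total variance at most $\varsigma^2$.

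Since $\frac1{10}\ge\varsigma(1+3\sqrt{\log T})$, the coupling fails with probability at most $3nT\cdot T^{-9/2}\le\frac18$. In the modified experiment, then, $\mathbb E\Lambda\ge PH/8\ge T/16$.

**From $\Lambda$ to regret.** We have $\mathrm{OPT}_t\ge\max_i\mu_{t,i}-\frac25$. Relative to this value, the first opening of a round loses the gap between the best mean and the mean of the opened box.

All rewards are at least $0.2$. Each further opening therefore raises the expected best reward by at most $0.35$, at cost $0.4$. It loses at least $\frac1{20}\ge\Delta/8$. Hence the regret, averaged over the prior and the adversary's randomness, is at least
$$\frac\Delta8\,\mathbb E\Lambda\ge\frac{\Delta T}{128}=\Omega\Big(\sqrt{ndkT/\log T}\Big).$$
Some fixed choice of the parameters and of the adversary's random seed attains this value. Since $k=\Theta(\min\{\sqrt n,d\})$, the theorem follows. ∎
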